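# Primal-dual algorithm on stochastic linear programs: global convergence and traps of the sparse perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouvier, Prunet, Leclère and Parmentier train combinatorial policies by alternating minimization of a surrogate with penalty weight $\kappa$, regularized by a Gaussian perturbation. We ask whether, for large $\kappa$, this algorithm solves stochastic *linear* programs from every starting point. It need not. Every non-simple polytope carries a two-scenario instance on which, for every $\kappa$, an open set of starting points converges to a suboptimal vertex. The polytopes on which the algorithm succeeds for all Gaussian covariances are exactly the products of simplices. The cause is the tail of the noise: with Laplace or logistic noise, a finite $\kappa$ gives convergence to the exact optimum on every polytope. We also settle the open question of the convexity of the Gaussian Jensen gap. It is convex if and only if there are at most three decisions.

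## 1 Introduction

Consider a planner who selects a decision $y$ in the vertex set $\mathcal Y$ of a polytope $\mathcal C\subset\mathbb R^d$, and then pays $\xi^\top y$ for a random vector $\xi$. Given training scenarios $\xi_1,\dots,\xi_N$ with mean $\bar\xi$, minimizing the empirical cost is the linear program

$$\min_{\mu\in\mathcal C}\ \bar\xi^\top\mu. \tag{1}$$

With one context and a linear cost, this is the simplest problem covered by the primal-dual algorithm of Bouvier et al. (2025). The algorithm never forms $\bar\xi$. It treats the scenarios separately and then coordinates the results, so (1) tests that coordination.

**Alternating minimization algorithm.** The policy with parameter $\theta$ returns the maximizer of $(\theta+Z)^\top y$ over $\mathcal Y$. The noise $Z$ is integrable with a positive density, and its scale is included in its law. The mean decision is $\nabla F(\theta)$, where

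$$F(\theta)=\mathbb E\max_{y\in\mathcal Y}(\theta+Z)^\top y.$$

The negentropy regularization uses instead the softmax policy and $F(\theta)=\log\sum_y e^{\theta^\top y}$. With $\Omega=F^*$ and $\kappa>0$, the surrogate is

$$\mathcal S(\theta,\mu_1,\dots,\mu_N)=\frac1N\sum_{i=1}^N\Big[\xi_i^\top\mu_i+\kappa\big(F(\theta)+\Omega(\mu_i)-\theta^\top\mu_i\big)\Big].$$

Minimizing alternately in $(\mu_i)$ and in $\theta$ gives

$$\nabla F(\theta^{(t+1)})=\frac1N\sum_{i=1}^N\nabla F\big(\theta^{(t)}-\xi_i/\kappa\big). \tag{2}$$

We write $\mu^{(t)}=\nabla F(\theta^{(t)})$.

**Reliability.** Problem (1) has no spurious local minimum. With one scenario, (2) gives $\theta^{(t)}=\theta^{(0)}-t\xi_1/\kappa$, which solves (1) from any start. One expects nearly the same with several scenarios when $\kappa$ is large. We call a regularization *reliable on $\mathcal C$* if, for every training set,

$$\lim_{\kappa\to\infty}\ \sup_{\theta^{(0)}}\ \limsup_{t\to\infty}\Big(\bar\xi^\top\mu^{(t)}-\min_{\mu\in\mathcal C}\bar\xi^\top\mu\Big)=0 .$$

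Which noises are reliable, and on which polytopes? To our knowledge, this question has not been considered.

**Related works.** Bouvier et al. (2025, Section 2) bound the surrogate error by $O(1/\kappa)$ and identify (2) with a Bregman proximal point algorithm on a function $f_\kappa$. They prove that $\theta^{(t)}$ either converges to a stationary point or escapes to infinity, with no guarantee on the policy in the second case. Their example of non-convexity uses a nonlinear cost. They also leave open whether the Jensen gap of their perturbation is convex when $\mathcal C$ is the standard simplex. On the simplex, this gap and the fixed points of (2) already appear in the rational inattention model of Fosgerau et al. (2017), who prove convexity on slices where the mean is fixed.

Chen, Li and So (2024) show that Bregman methods can stall near non-stationary boundary points for any prescribed finite time. Mascarenhas (1997) shows that affine scaling can converge to a suboptimal vertex when its steps are long. The traps below are permanent and survive every reduction of the step $1/\kappa$.

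In online learning, exponential tails give multiplicative stability of perturbed maximizers (Kalai and Vempala, 2005; Abernethy et al., 2015). We borrow this idea for Theorem 1. For bandit regret, Gaussian tails turned out to suffice (Li and Tewari, 2017). Here they do not.

**Contributions and outline.**

1. A noise with Lipschitz log-density is reliable on every polytope, and is exact at a finite $\kappa$. So is the negentropy (Theorem 1).
2. A rotation-invariant noise with light tails is unreliable on every non-simple polytope (Theorem 2). Among rotation-invariant log-concave noises, these two cases are exhaustive (Corollary 3).
3. Gaussian noise is reliable for all covariances exactly on products of simplices. For 0/1-polytopes, the same classification holds for each fixed covariance (Theorem 4).
4. The Gaussian Jensen gap is convex if and only if $|\mathcal Y|\le3$ (Theorem 5).

Section 2 states the results on reliability, Section 3 treats the Jensen gap, and Section 4 concludes. Proofs are in the appendices.

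**General notations.** Iteration (2) only involves the projections of $\theta$, $\xi_i$ and $Z$ on the direction space of $\mathcal C$. The hypotheses of our theorems on $Z$ pass to projections, so we may take $\mathcal C$ full-dimensional. Then $\nabla F$ is a homeomorphism from $\mathbb R^d$ onto the interior of $\mathcal C$ (see Berthet et al., 2020), and (2) is well defined.

A vector $z$ *exposes* the face of $\mathcal C$ on which $z^\top y$ is maximal. When this face is a vertex, we call it $y^*(z)$. An edge $e$ is also viewed as a vector, with direction $\hat e=e/\|e\|$ and normal cone $N_e$. A vertex is *simple* if it lies on exactly $d$ edges, and $\mathcal C$ is simple if all its vertices are. A *product of simplices* is a Minkowski sum of simplices whose direction spaces are in direct sum.

Finally, $G=\max_i\|\xi_i\|$ and

$$\delta=\min\Big\{\frac{\bar\xi^\top(y-y')}{\|y-y'\|}:\ y'\in\mathcal Y\text{ optimal for (1)},\ y\in\mathcal Y\text{ not optimal}\Big\}\in(0,G].$$

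We leave aside the trivial case in which all decisions are optimal.

## 2 Global behavior of the primal-dual algorithm

### 2.1 Exact convergence when the log-density is Lipschitz

For a perturbation, let $\mathcal E$ be the family of edges of $\mathcal C$. For the negentropy, let it be the family of differences of two distinct vertices. Let $\chi\ge1$ be the least constant such that $\|u\|\le\chi\max_{b\in B}|\hat b^\top u|$ for all $u$ and all bases $B\subset\mathcal E$.

**Theorem 1.** *Assume that the log-density of $Z$ is $L$-Lipschitz, or use the negentropy and set $L=2\operatorname{diam}\mathcal C$. If $\kappa\ge12\chi LG^2/\delta$, then from every starting point*

$$\big\|\theta^{(t+1)}-\theta^{(t)}+\bar\xi/\kappa\big\|\le\frac{6\chi LG^2}{\kappa^2}, \tag{3}$$

*and the probability that the policy returns a non-optimal decision tends to zero. For a perturbation, this probability is at most $\mathbb P\big(\|Z\|\ge t\delta/(2\kappa)-\|\theta^{(0)}\|\big)$.*

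The proof is in Appendix A. Independent Laplace or logistic coordinates of scale $\varepsilon$ satisfy the hypothesis with $L=\sqrt d/\varepsilon$, and give a geometric rate. They require the same oracle as Gaussian noise.

### 2.2 Failure when the tails are light

Let $\psi(x)=\mathbb P(Z_1>x)$. We say that $Z$ is *light-tailed* if

$$\lim_{x\to\infty}\psi(x+h)/\psi(x)=0\qquad\text{for every }h>0. \tag{4}$$

The standard Gaussian is the main example.

**Theorem 2.** *Let $Z$ be rotation-invariant and light-tailed, and let $y$ be a non-simple vertex of $\mathcal C$. There exist two scenarios $\xi_1,\xi_2$ for which $y$ is not optimal, and an open convex cone $K$ containing $-\xi_1$, with the following property. For every $\kappa>0$, we have $\mu^{(t)}\to y$ whenever $\theta^{(0)}\in K$ has a large enough norm.*

The proof is in Appendix B. Far from the origin, only $d$ edges influence (2). Along each of them, the update follows the most favorable scenario instead of the mean. At a non-simple vertex, an improving edge can stay outside these $d$ edges forever.

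**Example 1 (Two items out of four).** Let $\mathcal Y=\{y\in\{0,1\}^4:\sum_jy_j=2\}$ and

$$\xi_1=(0,1,20,22),\qquad \xi_2=(100,1,120,22).$$

The optimal pair is $\{2,4\}$, with mean cost $23$. Take standard Gaussian noise and any $\kappa$. From $\theta^{(0)}=-r\xi_1$ with $r$ large, the algorithm converges to $\{1,2\}$, with mean cost $51$. The limit is unchanged if $\xi_2$ is repeated any number of times.

These starting points arise by warm starting: they are the iterates obtained by training from $0$ on $\xi_1$ alone.

**Remark 1.** For linear costs, $f_\kappa(\mu)$ is the minimum of $\frac1N\sum_i[\xi_i^\top\mu_i+\kappa\Omega(\mu_i)]-\kappa\Omega(\mu)$ over the $\mu_i\in\mathcal C$ with mean $\mu$. Hence $f_\kappa(\mu)\le\bar\xi^\top\mu$, with equality at vertices. In Theorem 2, $f_\kappa$ therefore decreases at least linearly along an edge leaving $y$. The escape regime can thus end at a point that is not even a local minimizer of $f_\kappa$.

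**Corollary 3.** *Let $\mathcal C$ be non-simple. Let $Z$ have a density proportional to $e^{-h(\|z\|)}$, with $h$ finite, convex and nondecreasing. Then $Z$ is reliable on $\mathcal C$ if and only if $h$ is Lipschitz.*

*Proof.* If $h$ is Lipschitz, Theorem 1 applies. Otherwise $h(r)/r\to\infty$, so $Z_1$ has all exponential moments and $-\log\psi(x)/x\to\infty$. The function $-\log\psi$ is convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). Its slope therefore tends to infinity. This gives (4), and Theorem 2 applies. ∎

### 2.3 The polytopes on which Gaussian noise is reliable

**Theorem 4.**

1. *Let $\mathcal C$ be a product of $m$ simplices, let $Z$ be standard Gaussian, and let $\kappa\ge G^2/\delta$. From every starting point, the probability of a non-optimal decision has upper limit at most $mG^2/(2\kappa\delta)$.*
2. *All nondegenerate centered Gaussian noises are reliable on $\mathcal C$ if and only if $\mathcal C$ is a product of simplices.*
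3. *If $\mathcal C$ is a 0/1-polytope, any given such noise is reliable on $\mathcal C$ if and only if $\mathcal C$ is a product of simplices.*

The proof is in Appendix C. In 0/1 optimization, Gaussian noise is thus reliable only when the decision is a list of independent multiple choices. For instance, the assortments of at most three products among ten, used by Bouvier et al. (2025), form a polytope of dimension $10$ with vertices of degree $24$. Theorem 2 applies to it.

## 3 New results on the Jensen gap

On a simplex, Gaussian noise is reliable. We now ask whether the surrogate is also minimized globally for each fixed $\kappa$. Let $Z$ be standard Gaussian and $\mathcal Y=\{y_1,\dots,y_n\}$ be the vertex set of any polytope. The sparse perturbation of Bouvier et al. (2025) is

$$F_\Delta(s)=\mathbb E\max_k\,(s_k+Z^\top y_k),\qquad s\in\mathbb R^n.$$

Its conjugate $\Omega_\Delta$ is finite and continuous on the probability simplex $\Delta^{\mathcal Y}$. Its *Jensen gap* is

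$$J(q_1,\dots,q_N)=\frac1N\sum_i\Omega_\Delta(q_i)-\Omega_\Delta\Big(\frac1N\sum_iq_i\Big).$$

**Theorem 5.** *For every $N\ge2$ and every vertex set $\mathcal Y$, the Jensen gap is convex if and only if $|\mathcal Y|\le3$.*

The standard simplex is the case left open by Bouvier et al. (2025, Section 2.4). Convexity of $J$ amounts to matrix concavity of the inverse Hessian of $\Omega_\Delta$. For a regular simplex, the *trace* of this inverse is proportional to the Gaussian multi-bubble profile, which is concave for every $n$ (Milman and Neeman, 2018). Theorem 5 shows that the matrix version holds for three cells and fails for four.

**Corollary 6.** *Let $\mathcal C$ be a simplex and $\kappa>0$. If $|\mathcal Y|\le3$, every fixed point of (2) is a global minimizer of $\theta\mapsto\min_{(\mu_i)}\mathcal S$. If $|\mathcal Y|\ge4$, there is a two-scenario instance with a fixed point that is not.*

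Both results are proved in Appendix D.

## 4 Conclusion and perspectives

The tail of the noise decides whether the primal-dual algorithm solves linear problems globally. Laplace and logistic noises do so on every polytope, and can replace the Gaussian without any change of oracle.

Our results concern the exact iteration, and do not cover Monte Carlo or stochastic gradient errors. The basins in Theorem 2 depend on $\kappa$ and lie far from the origin, so we do not claim a failure from $\theta^{(0)}=0$. For one fixed Gaussian covariance, the classification of simple polytopes that are not 0/1 remains open.

---

Throughout the appendices, $\eta=1/\kappa$ and $\theta^+$ denotes the successor of $\theta$ under (2).

## Appendix A. Proof of Theorem 1

**Step 1: The Hessian.** We first show that

$$\nabla^2F(\theta)=\sum_{e\in\mathcal E}a_e(\theta)\,\hat e\hat e^\top,$$

where $a_e>0$ and $\log a_e$ is $L$-Lipschitz.

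For a noise with density $f$, we have $\nabla F(\theta)=\int y^*(z)f(z-\theta)\,dz$. The map $y^*$ is piecewise constant and jumps by $e$ across $N_e$. The formula therefore holds with

$$a_e(\theta)=\|e\|\int_{N_e}f(z-\theta)\,d\mathcal H^{d-1}(z). \tag{5}$$

The integral is finite, since $f$ on a hyperplane is at most $e^L$ times its average across a slab of width one. The Lipschitz bound passes from $\log f$ to $\log a_e$.

For the negentropy, let $q_y$ be the softmax probabilities. Then $\nabla^2F=\sum_{\{y,y'\}}q_yq_{y'}(y-y')(y-y')^\top$, and $\|\nabla\log q_y\|=\|y-\nabla F\|\le\operatorname{diam}\mathcal C$.

**Step 2: A weighted least squares problem.** Fix $\theta$. For $0\le\sigma\le\eta$, define $u=u(\sigma)$ by $\nabla F(\theta+u)=\frac1N\sum_i\nabla F(\theta+u_i)$, where $u_i=-\sigma\xi_i$. Set $\bar a_e(v)=\int_0^1a_e(\theta+sv)\,ds$. Subtracting $\nabla F(\theta)$ from both sides gives

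$$\sum_e\bar a_e(u)\big[\hat e^\top(u+\sigma\bar\xi)-r_e\big]\hat e=0,\qquad r_e=\frac1N\sum_i\Big(\frac{\bar a_e(u_i)}{\bar a_e(u)}-1\Big)\hat e^\top u_i.$$

These are the normal equations of a least squares problem with positive weights. By Cramer's rule and the Cauchy–Binet formula, their solution $u+\sigma\bar\xi$ is a convex combination of the solutions of the square systems $(\hat b^\top x=r_b)_{b\in B}$, where $B$ ranges over the bases (Ben-Tal and Teboulle, 1990). Hence

$$\|u+\sigma\bar\xi\|\le\chi\max_e|r_e|.$$

**Step 3: Continuation.** Suppose that $\|u(\sigma)\|\le2\eta G$. The logarithm of each ratio in $r_e$ is then at most $3\eta LG\le1/4$ in absolute value. Thus $|r_e|\le6\eta^2LG^2$, and

$$\|u+\sigma\bar\xi\|\le6\chi\eta^2LG^2\le\eta\delta/2.$$

In particular $\|u(\sigma)\|\le\frac32\eta G$. Since $u$ is continuous and $u(0)=0$, its norm never reaches $2\eta G$ on $[0,\eta]$. Taking $\sigma=\eta$ proves (3).

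**Step 4: Conclusion.** Summing gives $\|\theta^{(t)}+t\eta\bar\xi\|\le\|\theta^{(0)}\|+t\eta\delta/2$. For $y'$ optimal and $y$ not optimal, it follows that

$$(y'-y)^\top\theta^{(t)}\ge\|y'-y\|\,\big(t\eta\delta/2-\|\theta^{(0)}\|\big).$$

This gives the stated bound for a perturbation, and shows that $q_y\to0$ for the softmax. ∎

## Appendix B. Proofs for Section 2.2

In this appendix, $Z$ is rotation-invariant and satisfies (4).

### B.1 A generic trapping result

Call a ball *clean* if its center $\vartheta$ exposes a vertex $y$ and each of its points exposes a vertex or an edge. Let $T$ be the set of edges exposed by its points.

Let $\mathbb B$ be an open clean ball of radius $\rho$, and let $e\in T$. The set $N_e\cap\mathbb B$ is nonempty and closed in $e^\perp\cap\mathbb B$. It is also open there, because points of the relative boundary of $N_e$ expose faces of dimension at least two. Hence

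$$N_e\cap\mathbb B=e^\perp\cap\mathbb B. \tag{6}$$

In particular, the edges in $T$ are pairwise non-parallel and $\vartheta^\top e\neq0$. Orient them so that $\vartheta^\top e<0$. Following the maximizer along the segment from $\vartheta$ to $z$ gives

$$y^*(z)=y+\sum_{e\in T}e\,\mathbf 1\{z^\top e>0\}\qquad\text{for almost every }z\in\mathbb B. \tag{7}$$

Set $x_e(\theta)=-\theta^\top\hat e$ and $v_e=x_e(\vartheta)\in(0,\rho)$. Suppose that $T$ spans $\mathbb R^d$ and that the $v_e$ are distinct. The *greedy basis* is obtained by scanning $T$ by increasing $v_e$, keeping each edge that is independent of those already kept.

**Lemma 7.** *In this situation, let $B$ be the greedy basis. Suppose that*

$$\min_i\ \xi_i^\top\hat b=v_b\qquad\text{for all }b\in B. \tag{8}$$

*Then there is an open convex cone $K\ni\vartheta$ such that, for every $\kappa>0$, $\mu^{(t)}\to y$ whenever $\theta^{(0)}\in K$ has a large enough norm.*

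*Proof.* Fix $\rho_1,\rho_2$ with $\max_ev_e<\rho_1<\rho_2<\rho$. Consider the boxes

$$U_\beta=\{\theta:\ |x_b(\theta)-v_b|\le\beta\ \text{ for all }b\in B\}.$$

Choose $\beta>0$ so small that the intervals $x_e(U_{2\beta})$, $e\in T$, are disjoint subsets of $(0,\rho_1)$, and that $U_{2\beta}$ lies within distance $\rho-\rho_2$ of $\vartheta$. The estimates below are uniform in $\theta$ as $r\to\infty$.

Let $\theta\in rU_{2\beta}$. Then $\theta+Z\in r\mathbb B$ unless $\|Z\|\ge r\rho_2$. This event has probability $O(\psi(r\rho_1))$, since finitely many open half-spaces at distance $\rho_1$ from the origin cover $\{\|z\|\ge\rho_2\}$. Formula (7) also holds on $r\mathbb B$, so

$$\nabla F(\theta)=y+\sum_{e\in T}\psi(x_e(\theta))\,e+O(\psi(r\rho_1)).$$

Write $\nabla F(\theta)=y+\sum_{b\in B}m_b(\theta)\,b$. An edge $e\notin B$ is a combination of basis edges $b$ with $v_b<v_e$. By (4), its contribution to these coordinates is negligible, and so is the remainder. Therefore

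$$m_b(\theta)=(1+o(1))\,\psi(x_b(\theta))\qquad\text{on }rU_{2\beta}. \tag{9}$$

Now fix $\kappa$ and take $\theta\in rU_\beta$ with $r$ large. All the points $\theta-\eta\xi_i$ lie in $rU_{2\beta}$. By (2), (8) and (9),

$$\frac1{2N}\,\psi\big(x_b(\theta)+\eta v_b\big)\le m_b(\theta^+)\le2\,\psi\big(x_b(\theta)+\eta v_b\big).$$

The box $\theta+\eta U_\beta$ is contained in $(r+\eta)U_\beta$. By (4) and (9), for large $r$:

- on its face $x_b=x_b(\theta)+\eta(v_b-\beta)$, we have $m_b>m_b(\theta^+)$;
- on the opposite face, we have $m_b<m_b(\theta^+)$.

By the Poincaré–Miranda theorem, the $d$ functions $m_b-m_b(\theta^+)$ have a common zero in the box. This zero is $\theta^+$, because $\nabla F$ is injective. Thus $\theta^+\in(r+\eta)U_\beta$.

By induction, $\theta^{(0)}\in rU_\beta$ implies $\theta^{(t)}\in(r+t\eta)U_\beta$, and (9) gives $\mu^{(t)}\to y$. We take $K=\bigcup_{r>0}r\operatorname{int}U_\beta$. ∎

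**Lemma 8.** *Suppose that the oriented edge set $T$ of a closed clean ball spans $\mathbb R^d$, and that $\mathcal C-y\not\subset\operatorname{cone}B$ for every basis $B\subset T$. Then the conclusion of Theorem 2 holds for $y$.*

*Proof.* The normal cones of the edges outside $T$, and those of the faces of dimension at least two, are closed and miss the ball. A slightly larger open ball is therefore clean, with the same $T$. By moving its center and reducing its radius slightly, we keep $T$ and make the $v_e$ distinct.

Let $B$ be the greedy basis. By Farkas' lemma, there are $y'\in\mathcal Y$ and $\zeta$ with $\zeta^\top b\ge0$ for all $b\in B$ and $\zeta^\top(y'-y)<0$. The scenarios $\xi_1=-\vartheta$ and $\xi_2=-\vartheta+M\zeta$ satisfy (8) for all $M\ge0$. For large $M$, the vertex $y'$ has a smaller mean cost than $y$. Lemma 7 concludes. ∎

### B.2 Proof of Theorem 2

The polyhedron $\{z: z^\top\hat e\le-1\text{ for every edge }e\text{ leaving }y\}$ is nonempty and contains no line. Let $\vartheta$ be one of its vertices. The edges whose constraints are active at $\vartheta$ span $\mathbb R^d$.

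If $\|z-\vartheta\|\le1$, then $z^\top\hat e\le0$ for every edge $e$ leaving $y$. Equality holds exactly when $e$ is active and $z=\vartheta+\hat e$, hence for at most one edge. The closed unit ball centered at $\vartheta$ is thus clean, and $T$ is the set of active edges.

A basis $B\subset T$ omits some edge at $y$, since $y$ is not simple. That edge spans an extreme ray of the tangent cone at $y$, so it is not in $\operatorname{cone}B$. Lemma 8 applies. ∎

### B.3 Verification of Example 1

A vector exposes a face of dimension at least two only if three of its coordinates are equal. The squared distance from $-\xi_1$ to such vectors is $(1^2+19^2+20^2)/3=254$. The open ball of squared radius $250$ centered at $-\xi_1$ is therefore clean.

By (6), $T$ is found by projecting the center on the six hyperplanes $z_j=z_k$. It consists of the four swaps $2\to3$, $1\to3$, $2\to4$, $1\to4$ from the pair $\{1,2\}$, with $\sqrt2\,v_e=19,20,21,22$. The first three form the greedy basis. They cost $(19,20,21)$ under $\xi_1$ and $(119,20,21)$ under $\xi_2$. Hence (8) holds, whatever the number of copies of $\xi_2$.

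## Appendix C. Proof of Theorem 4

### C.1 Products of simplices

Let $\mathcal C=\mathcal C_1+\dots+\mathcal C_m$. A vertex is optimal if and only if each of its components is optimal in its factor. Fix a factor $\mathcal C_j$ that has a non-optimal vertex. Let $A$ be the union of the normal cones of its optimal vertices, and set $p(\theta)=\mathbb P(\theta+Z\in A)\in(0,1)$.

Since $\mathcal C_j$ is a simplex and the sum is direct, $p(\theta)$ is an affine function of $\nabla F(\theta)$. So (2) gives $p(\theta^+)=\frac1N\sum_ip(\theta-\eta\xi_i)$. The function $\log p(\theta)+\|\theta\|^2/2$ is a log-Laplace transform, hence convex. With Jensen's inequality, this yields

$$\log p(\theta^+)\ge\log p(\theta)-\eta\,\bar\xi^\top\nabla\log p(\theta)-\eta^2G^2/2. \tag{10}$$

By the definition of $\delta$, if $\operatorname{dist}(z,A)\le h\delta$ with $h>0$, then $z-h\bar\xi\in A$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r)$. Hence

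$$p(\theta-h\bar\xi)\ge\Phi\big(\Phi^{-1}(p(\theta))+h\delta\big).$$

Differentiating at $h=0$ gives $-\bar\xi^\top\nabla p\ge\delta I(p)$, where $I=\Phi'\circ\Phi^{-1}$. Since $I''=-1/I\le-2$ and $I$ vanishes at $0$ and $1$, we have $I(p)\ge p(1-p)$. Inequality (10) becomes

$$p(\theta^+)\ge p(\theta)\,e^{\eta\delta(p_*-p(\theta))},\qquad p_*=1-\frac{\eta G^2}{2\delta}\ge\frac12.$$

As $\eta\delta\le1$, the map $p\mapsto pe^{\eta\delta(p_*-p)}$ is increasing on $(0,1]$, and its orbits there converge to $p_*$. Thus $\liminf_tp(\theta^{(t)})\ge p_*$. A union bound over the factors proves Point 1.

### C.2 Other polytopes

The next lemma is an affine version of known combinatorial criteria (see Yu and Masuda, 2016). We include a proof for completeness.

**Lemma 9.** *A simple polytope whose 2-faces are all triangles or parallelograms is a product of simplices.*

*Proof.* Choose affine coordinates in which a vertex $y$ is $0$ and its neighbors are the unit vectors $e_1,\dots,e_d$. Write $j\sim k$ if $j=k$ or if $e_j,e_k$ span a triangular face. The neighbors of $e_j$ are $0$, the $e_k$ with $k\sim j$ and $k\ne j$, and the $e_j+e_k$ with $k\not\sim j$.

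Hence $e_j$ maximizes $\sum_{k\sim j}x_k$ over $\mathcal C$, with value $1$. This excludes a vertex $e_k+e_l$ with $k\sim j\sim l$, so $\sim$ is an equivalence relation. It also shows that $\mathcal C$ is contained in the product of simplices

$$Q_y=\Big\{x\ge0:\ \sum_{k\sim j}x_k\le1\text{ for all }j\Big\}.$$

A neighbor $y'$ of $y$ has the same edges in $Q_y$ and in $\mathcal C$. Two of them that span a triangle of $Q_y$ cannot span a parallelogram of $\mathcal C\subset Q_y$. The classes at $y'$ are therefore unions of the groups of edges defined by the factors of $Q_y$. So $y'$ has at most as many classes as $y$. By symmetry the numbers are equal, whence $Q_{y'}=Q_y$.

Graphs of polytopes are connected, so all the $Q_y$ equal one polytope $Q$. The vertices of $\mathcal C$ form a set of vertices of $Q$ that is closed under adjacency. Thus $\mathcal C=Q$. ∎

**Proof of Point 2.** A linear change of variables turns any covariance into the identity and preserves products of simplices. So Point 1 gives sufficiency, and Theorem 2 shows that every covariance is unreliable on a non-simple polytope.

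By Lemma 9, it remains to treat a simple polytope with a 2-face $P$ that is neither a triangle nor a parallelogram. Since we may choose the covariance, it suffices to check the hypotheses of Lemma 8 for an ellipsoid.

Some edge $[y,y']$ of $P$ has adjacent interior angles with sum greater than $\pi$. Otherwise, summing over the $n$ edges gives $2(n-2)\le n$, and equality at $n=4$ forces a parallelogram.

Let $e_1=y'-y$. Let $e_2$ and $e_0$ be the other edges of $P$ leaving $y$ and $y'$ respectively. The angle condition gives $e_0=\alpha e_1+\beta e_2$ with $\alpha,\beta>0$. Let $e_3,\dots,e_d$ be the remaining edges leaving $y$. Use the coordinates

$$x_0=-z^\top e_0,\qquad x_2=-\beta z^\top e_2,\qquad x_j=-z^\top e_j\quad(j\ge3),$$

so that $-\alpha z^\top e_1=x_0-x_2$. For large $M$, consider the ellipsoid

$$\frac{(x_0-4)^2}{16}+(x_2-2)^2+\sum_{j\ge3}\frac{(x_j-M)^2}{M^2}\le1 .$$

Its center exposes $y$. Its points satisfy $x_0\ge0$, $1\le x_2\le3$ and $x_j\ge0$.

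- Suppose $x_0>x_2$. Then $z^\top e_1<0$ and $z^\top e_2<0$, and at most one $x_j$ vanishes. So $z$ exposes $y$ or one edge $e_j$ with $j\ge3$.
- Suppose $x_0\le x_2$. Then $x_0\le3$, so $x_j\ge M/32$ for all $j\ge3$. A vertex outside $P$ is $y+\sum_{j\ge1}\lambda_je_j$ with $\lambda\ge0$ and $\lambda_j>0$ for some $j\ge3$. For large $M$ it scores less than $y$, so $z$ exposes a face of $P$. Moreover $z^\top e_1\ge0\ge z^\top e_0$, with at most one equality. So this face is $y'$, $e_1$ or $e_0$.

Each of these edges is exposed by some point of the ellipsoid. Thus $T=\{e_0,e_1,e_3,\dots,e_d\}$. This is a basis, and $e_2=(e_0-\alpha e_1)/\beta$ is not in its cone. Lemma 8 applies. ∎

**Proof of Point 3.** A simple 0/1-polytope is a product of simplices (Kaibel and Wolff, 2000). Point 1 and Theorem 2 therefore cover all cases. ∎

## Appendix D. Proofs for Section 3

### D.1 Reduction to matrix concavity

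Let $C_k(s)$ be the cell of points $z$ at which $s_k+z^\top y_k$ is maximal. It has nonempty interior, and $q_k(s):=\partial_kF_\Delta(s)=\mathbb P(Z\in C_k(s))$.

No three vertices are collinear. The Gaussian variables $Z^\top(y_l-y_k)$, $l\neq k$, are therefore pairwise non-proportional, and their joint distribution function is $C^1$. So $F_\Delta$ is $C^2$. Its Hessian is a Laplacian with positive weights on the pairs of cells that share a facet. This graph is connected, so the Hessian is positive definite on $\mathbf 1^\perp$.

Write $\Sigma(q(s))=\nabla^2F_\Delta(s)$. On $\mathbf 1^\perp$, this is the inverse Hessian of $\Omega_\Delta$. The following criterion is essentially that of Bauschke and Borwein (2001).

**Lemma 10.** *$J$ is convex if and only if $\Sigma$ is concave for the Loewner order on the relative interior of $\Delta^{\mathcal Y}$.*

*Proof.* By continuity it suffices to consider the relative interior. With bars denoting averages, the Hessian form of $J$ is

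$$\frac1N\sum_ih_i^\top\Sigma(q_i)^{-1}h_i-\bar h^\top\Sigma(\bar q)^{-1}\bar h.$$

For fixed $\bar h$, the first term has minimum $\bar h^\top\big(\frac1N\sum_i\Sigma(q_i)\big)^{-1}\bar h$. So $J$ is convex if and only if $\frac1N\sum_i\Sigma(q_i)\preceq\Sigma(\bar q)$ always holds. For a continuous $\Sigma$, this is concavity. ∎

### D.2 At most three decisions

For two decisions, $\Sigma(q)$ is a fixed positive semidefinite matrix times the concave function $I(q_1)$ of Appendix C.1.

For three decisions, $\mathcal C$ is a triangle in $\mathbb R^2$. The affine bijection $q\mapsto\mu=\sum_kq_ky_k$ identifies $\Omega_\Delta$ with $\Omega$. We must show that $H=\nabla^2F(\theta)$ is concave in $\mu=\nabla F(\theta)$.

Fix $u,v\in\mathbb R^2$ and set $T(u)=D^3F[u,u,\cdot]$. Along the line $\mu+\epsilon Hv$, we have $\dot\theta=v$ and $\ddot\theta=-H^{-1}T(v)$ at $\epsilon=0$. The second derivative of $u^\top Hu$ is therefore

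$$Q=D^4F[u,u,v,v]-T(u)^\top H^{-1}T(v).$$

We show that $-Q$ is a sum of nonnegative terms.

**Step 1: The weights.** Orient the edges cyclically, with lengths $\ell_k$, unit tangents $\tau_k$ and outer normals $n_k=R\tau_k$, where $R$ is a quarter turn. Then $\sum_k\ell_k\tau_k=0$.

Let $\varphi$ be the standard Gaussian density on the plane. Set

$$M(t)=\int_0^\infty e^{rt-r^2/2}\,dr,\qquad m=M'/M>0.$$

From $M'=1+tM$ we get $m=t+1/M$ and $m'=1-m/M$. Since $\log M$ is convex, $m\le M$. Let $M_k$ and $m_k$ denote the values at $t=n_k^\top\theta$.

Formula (5) gives $H=\sum_ka_k\tau_k\tau_k^\top$ with $a_k=\ell_k\varphi(\theta)M_k$. Moreover,

$$b_k:=\nabla\log a_k=-\theta+m_kn_k,\qquad P_k:=-\nabla^2\log a_k=\Big(1-\frac{m_k}{M_k}\Big)\tau_k\tau_k^\top+\frac{m_k}{M_k}\mathrm{Id}.$$

**Step 2: A projection identity.** Put $f_k=(b_k^\top u)(\tau_k^\top u)$ and $g_k=(b_k^\top v)(\tau_k^\top v)$. Then $T(u)=\sum_ka_kf_k\tau_k$ and $T(v)=\sum_ka_kg_k\tau_k$. Differentiating $u^\top Hv$ along $u$ and $v$ gives

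$$D^4F[u,u,v,v]=\sum_ka_kf_kg_k-\sum_ka_k(\tau_k^\top u)(\tau_k^\top v)\,u^\top P_kv.$$

Equip $\mathbb R^3$ with the inner product $\sum_ka_kf_kg_k$. Then $T(u)^\top H^{-1}T(v)$ is the inner product of the projections of $f$ and $g$ on the plane $\{(\tau_k^\top x)_k:x\in\mathbb R^2\}$. The vector $(\ell_k/a_k)_k$ is normal to this plane, so

$$\sum_ka_kf_kg_k-T(u)^\top H^{-1}T(v)=\frac{(\sum_k\ell_kf_k)(\sum_k\ell_kg_k)}{\sum_k\ell_k^2/a_k}.$$

**Step 3: Completing the squares.** Let $A=\sum_k\ell_km_k\tau_k\tau_k^\top\succ0$. Since $\sum_k\ell_k\tau_k=\sum_k\ell_kn_k=0$,

$$\sum_k\ell_kf_k=u^\top RAu,\qquad \sum_k\ell_kg_k=v^\top RAv,\qquad\sum_k\frac{\ell_k}{M_k}=\sum_k\ell_km_k=\operatorname{tr}A.$$

Consequently,

$$-\frac{Q}{\varphi(\theta)}=\sum_k\ell_k(M_k-m_k)(\tau_k^\top u)^2(\tau_k^\top v)^2+(u^\top v)(u^\top Av)-\frac{(u^\top RAu)(v^\top RAv)}{\operatorname{tr}A}.$$

The sum over $k$ is nonnegative. Choose orthonormal coordinates with $A=\operatorname{diag}(\alpha,\beta)$, and set $X=u_1v_1$ and $Y=u_2v_2$. The last two terms equal

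$$(X+Y)(\alpha X+\beta Y)-\frac{(\alpha-\beta)^2XY}{\alpha+\beta}=\frac{(\alpha X+\beta Y)^2+\alpha\beta(X+Y)^2}{\alpha+\beta}\ge0.$$

Thus $Q\le0$, and $J$ is convex.

### D.3 At least four decisions

The restriction of $\Omega_\Delta$ to a face of $\Delta^{\mathcal Y}$ is the regularizer of the corresponding subset of $\mathcal Y$. This follows by sending the other scores to $-\infty$ in the supremum defining the conjugate. We may therefore assume $|\mathcal Y|=4$, so that $\mathcal C$ is a tetrahedron or a convex quadrilateral. Suppose for contradiction that $\Sigma$ is concave.

**Step 1: A monotonicity property.** Set $g(s)=\partial_4\log q_4(s)=\Sigma_{44}(q(s))/q_4(s)$. Suppose that $q=q(s)$ and $q'=q(s')$ satisfy $q'_l/q'_4>q_l/q_4$ for $l=1,2,3$.

For $0<\lambda<q_4'/q_4$, we can write $q'=\lambda q+(1-\lambda)p$ with $p$ in the relative interior of the simplex. Since $\Sigma_{44}$ is concave and nonnegative, $\Sigma_{44}(q')\ge\lambda\Sigma_{44}(q)$. Letting $\lambda$ increase to $q_4'/q_4$ gives $g(s')\ge g(s)$.

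**Step 2: Large scores.** Let $E_l(s)=\frac12\operatorname{dist}(0,C_l(s))^2$. Since $C_l(rs)=rC_l(s)$, Laplace's method gives $-r^{-2}\log q_l(rs)\to E_l(s)$ as $r\to\infty$.

The functions on the left are convex in $s$ by Prékopa's theorem. Derivatives of pointwise convergent convex functions converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). Applied in the variable $s_4$, this gives $g(rs)/r\to-\partial_4E_4(s)$ whenever that derivative exists.

Step 1, applied to $rs$ and $rs'$ for large $r$, is thus contradicted by any pair $s,s'$ with

$$(E_4-E_l)(s')>(E_4-E_l)(s)\quad(l=1,2,3),\qquad-\partial_4E_4(s')<-\partial_4E_4(s). \tag{11}$$

**Step 3: A family of scores.** For a tetrahedron, let $D=\operatorname{conv}(y_1,y_2,y_3)$. For a quadrilateral, label the vertices so that $D=[y_1,y_2]$ is a diagonal. Translating $\mathcal Y$ does not change the cells, so we place the origin at the orthogonal projection of $y_4$ on $\operatorname{aff}D$. In the quadrilateral case, $y_3^\top y_4<0$.

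Take $x\in-\operatorname{relint}D$, $\lambda$ close to $1$, and $\sigma\ge0$ small, with $\sigma=0$ for a tetrahedron. Set

$$s_1=-x^\top y_1,\quad s_2=-x^\top y_2,\quad s_3=-x^\top y_3+\sigma,\quad s_4=-\lambda\|y_4\|^2.$$

At $z=x+\lambda y_4$, the vertices of $D$ and $y_4$ all score $0$, and no vertex scores more. Since $-x/\lambda\in D$, the vector $z$ is a nonnegative combination of the $y_4-y_l$ with $y_l\in D$. Hence $z$ is the point of $C_4(s)$ nearest to the origin, and

$$E_4=\tfrac12\|x\|^2+\tfrac12\lambda^2\|y_4\|^2,\qquad-\partial_4E_4=\lambda.$$

Let $\hat C_l$ and $\hat E_l$ be defined like $C_l$ and $E_l$, with $y_4$ removed. The three cells $\hat C_l$ are translates of fixed cones by a common point. That point is $x$ when $\sigma=0$, and is close to $x$ for small $\sigma$. Its norm is thus less than $\|z\|$, while $y_4$ is never maximal at a point of norm less than $\|z\|$. It follows that $E_l=\hat E_l$ for $l\le3$, and

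$$E_4-E_l=\Gamma_l+\tfrac12\lambda^2\|y_4\|^2,\qquad\text{where }\ \Gamma_l(x,\sigma)=\tfrac12\|x\|^2-\hat E_l.$$

It now suffices to find $(x,\sigma)$ and $(x',\sigma')$ with $\Gamma_l(x',\sigma')>\Gamma_l(x,\sigma)$ for $l=1,2,3$. Indeed, $\lambda=1$ and $\lambda'$ slightly below $1$ then give (11).

The functions $\Gamma_l$ are continuous, and $\Gamma_l(\cdot,0)$ is positively homogeneous of degree two. Write $x=\sum_{k\le3}c_ky_k$ with $\sum_kc_k=0$. For $\sigma=0$, the point $x$ lies in $\hat C_l$. It is the nearest point of $\hat C_l$ to the origin exactly when $x\in\operatorname{cone}\{y_l-y_k:k\le3\}$. Therefore

$$\Gamma_l(x,0)>0\ \text{ if }c_k>0\text{ for some }k\ne l,\qquad\Gamma_l(x,0)=0\ \text{ otherwise}. \tag{12}$$

**Step 4: Tetrahedra.** Let $\nu_1,\dots,\nu_4$ be the gradients of the barycentric coordinates. They sum to zero, and any three are independent. For every nonempty proper subset $S$ of indices,

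$$\sum_{k\in S,\ l\notin S}\nu_k^\top\nu_l=-\Big\|\sum_{k\in S}\nu_k\Big\|^2<0.$$

The graph of pairs with $\nu_k^\top\nu_l<0$ is therefore connected, a fact due to Fiedler (2011). It has a vertex of degree at least two, so we can choose the labels such that $\nu_4^\top\nu_1<0$ and $\nu_4^\top\nu_2<0$.

The origin has barycentric coordinates $\beta_k=-\nu_4^\top\nu_k/\|\nu_4\|^2$ in $D$, with $\beta_1,\beta_2>0$. Take $x=-\sum_k\pi_ky_k$, where $\pi$ is a positive probability vector close to $(0,0,1)$. Then $c_k=\beta_k-\pi_k>0$ for $k=1,2$. By (12), all three $\Gamma_l(x,0)$ are positive. Replacing $x$ by $x'=(1+\epsilon)x$, with $\epsilon>0$ small, increases each of them.

**Step 5: Quadrilaterals.** Choose $x\ne0$ in $-\operatorname{relint}D$. After exchanging $y_1$ and $y_2$ if necessary, $x$ is a positive multiple of $y_2-y_1$. By (12), $\Gamma_1(x,0)$ and $\Gamma_3(x,0)$ are positive, and $\Gamma_2(x,0)=0$.

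For $\sigma>0$, the closed cell $\hat C_2$ shrinks and no longer contains its former nearest point $x$. So $\Gamma_2(x,\sigma)<0$. Fix a small $\epsilon>0$ and take $(x',\sigma')=((1+\epsilon)x,0)$. For small enough $\sigma>0$, all three required inequalities hold.

In both cases we obtain (11). Hence $\Sigma$ is not concave, and Theorem 5 is proved. ∎

### D.4 Proof of Corollary 6

Identify $\Delta^{\mathcal Y}$ with the simplex $\mathcal C$. Taking the infimum of $\mathcal S$ over $\theta$ gives

$$W(\mu_1,\dots,\mu_N)=\frac1N\sum_i\xi_i^\top\mu_i+\kappa J(\mu_1,\dots,\mu_N).$$

An interior point is stationary for $W$ if and only if

$$\xi_i=\kappa\big(\nabla\Omega(\bar\mu)-\nabla\Omega(\mu_i)\big)\qquad\text{for all }i. \tag{13}$$

The relations $\theta=\nabla\Omega(\bar\mu)$ and $\mu_i=\nabla F(\theta-\xi_i/\kappa)$ put these points in bijection with the fixed points of (2), and preserve the surrogate value.

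If $|\mathcal Y|\le3$, then $W$ is convex and its stationary points are global minimizers. If $|\mathcal Y|\ge4$, take $N=2$. Since $J$ is not convex, its tangent plane at some interior point is not a global minorant. Define $\xi_1,\xi_2$ by (13) at this point. The point is then stationary for $W$ and does not minimize it. ∎
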